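\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\PR}[1]{\mathbf{P}\left\{#1\right\}}
\newcommand{\EXP}[1]{\mathbf{E}\left\{#1\right\}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\nsyn}{n_{\text{syn}}}
\newcommand{\nasyn}{n_{\text{asyn}}}
\newcommand{\nslot}{n^{*}_{\text{asyn}}}
\newcommand{\nstag}{n_{\text{stag}}}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}

\begin{document}

\title{Shorter signature codes for OR channel\\with asynchronous and staggered access}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study zero-error identification and synchronization of $T$ users on the
OR channel, where $T\to\infty$ and all other parameters are fixed. If at
most $M\ge2$ users are active during any window of one code length, we
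reduce Gy\H ori's asymptotic bound $\e\ln2\,(M+1)^2\log T$ on the code
length to $(M^2+1)\log T/\ln2$, and attain the best known rate of
synchronous zero false drop codes. If the limit $M$ is imposed only slot by
slot, we obtain $(2.44M^2+7M)\log T$. The quadratic dependence on $M$ comes
from users who start almost together. If, in addition, at most $K$
transmissions start in any $K^{2+o(1)}$ consecutive slots, then length
$MK^{1+o(1)}\log T$ suffices, and $\Omega(MK\log T/\log M)$ is necessary.
If all starting slots are distinct, the minimum length is asymptotically
between $M\log T$ and $\e M\log T$.
\end{abstract}

\section{Introduction}

The noiseless multiple access OR channel goes back to Cohen, Heller and
Viterbi \cite{CHV}. In every time slot each of $T$ users sends a bit $x_i$,
and the receiver observes
\[
y=\bigvee_{i=1}^T x_i .
\]
This describes on/off keying when the receiver can detect only the presence
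of energy.

In \emph{signature coding} user $i$ owns a single binary word $c_i$ of length
$n$. We identify a word with the set of positions of its 1's, a subset of the
integer interval $[0,n)$. A \emph{transmission} $(i,s)$ with \emph{start} $s$
makes user $i$ active in the slots $[s,s+n)$ and puts the set $c_i+s$ on the
channel. A \emph{schedule} is a finite set of transmissions in which those of
the same user do not overlap. Its output is the union of the sets $c_i+s$.
From the output the receiver must recover, without error, who transmitted
(identification) and when (synchronization).

The minimum code length depends on which schedules are admissible.
\begin{itemize}
\item $\nsyn(T,M)$: there are at most $M$ transmissions, all with start 0.
\item $\nasyn(T,M)$: at most $M$ different users are active during any $n$
consecutive slots (\emph{window constraint}).
\item $\nslot(T,M)$: at most $M$ users are active in each slot
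(\emph{slot constraint}).
\item $\nstag(T,M,K,L)$: the slot constraint holds, and at most $K$
transmissions start in any $L$ consecutive slots (\emph{staggered access}).
\end{itemize}
Clearly $\nsyn\le\nasyn\le\nslot$. We write $\log$ for the binary logarithm,
and $a\lesssim b$ if $\limsup a/b\le1$ as $T\to\infty$ with the other
parameters fixed.

Gy\H ori \cite{Gyori} gave the bound
\begin{equation}\label{eq:old}
\nasyn(T,M)\lesssim \e\ln2\,(M+1)^2\log T .
\end{equation}
The text of \cite{Gyori} speaks of $M$ simultaneously active users, but its
union bound counts $M$ code words in a window, so we read (\ref{eq:old}) as a
result under the window constraint. The distinction matters: under the slot
constraint $2M$ words can meet a window, and for $M\ge3$ the random code of
\cite{Gyori} then fails (Proposition~\ref{prop:fail}). More recently, De Marco
and Kowalski \cite{DK} constructed codes that tolerate cyclic shifts and
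unknown $M$ within $O(M^2\log T)$ slots, with an unspecified constant. We know
of no earlier improvement of (\ref{eq:old}).

We improve (\ref{eq:old}) in two ways. First, we lower it for every $M\ge2$ to
the best known bound for synchronous zero false drop codes. The leading
constant falls from $\e\ln2\approx1.88$ to $1/\ln2\approx1.44$, and for $M=2$
the bound is divided by more than 3. Under the slot constraint, where counting
$2M$ words in \cite{Gyori} would give the leading constant $3.77$, we
obtain $2.44$.

Second, we show that one of the two factors $M$ counts only the users who
start almost together. For $L\ge K^{2+o(1)}$ we prove
\[
\frac{MK}{12\log M}\log T\lesssim\nstag(T,M,K,L)\lesssim MK^{1+o(1)}\log T,
\]
where the $o(1)$ terms depend on $K$ alone. For distinct starts ($K=L=1$) we
determine the minimum length within a factor $\e$. Thus, for large $M$,
staggered access allows much shorter codes than synchronous access.
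Advantages of asynchronism were found earlier for error exponents by Farkas
and K\'oi \cite{FK}, and for linear codes on the two-user adder channel by
Fengler et al.\ \cite{FLNP}.

\section{Synchronous access}

A set \emph{covers} a word if it contains all of its 1's. The following notion
is due to Kautz and Singleton \cite{KS}.

\begin{definition}
A code is \emph{zero false drop} (ZFD) of order $M$ if no code word is covered
by the union of at most $M$ others.
\end{definition}

A ZFD code of order $M$ is a synchronous signature code for $M$ active users,
and every such signature code is ZFD of order $M-1$. The lower bounds of
D'yachkov and Rykov \cite{DR}, Ruszink\'o \cite{Rus} and F\"uredi \cite{Fur}
therefore give
\begin{equation}\label{eq:synlow}
\nsyn(T,M)\gtrsim c\,\frac{M^2}{\log M}\log T\qquad(M\ge2)
\end{equation}
with an absolute constant $c>0$.

To our knowledge, the best upper bound for ZFD codes is still the one obtained
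from random constant weight words. For $k\ge1$ and $0<p,u<1$ put
\begin{align*}
A_k(p,u)&=-p\log\left(1-(1-u)^k\right)
-k\left(p\log\frac pu+(1-p)\log\frac{1-p}{1-u}\right),\\
R_k&=\frac1k\sup_{p,u}A_k(p,u).
\end{align*}
Note that $R_1=1$, since $A_1(p,u)$ is the binary entropy of $p$ plus
$(1-p)\log(1-u)$.

\begin{theorem}[D'yachkov, Rykov and Rashad \cite{DRR}; see also \cite{DVPS}]
\label{thm:DRR}
For fixed $M$ there are ZFD codes of order $M$ with $T$ words and length
$n\lesssim\log T/R_M$. Moreover, $M^2R_M\to\ln2$ as $M\to\infty$.
\end{theorem}

We quote (\ref{eq:synlow}) and Theorem~\ref{thm:DRR} for comparison only. The
exponent $A_k$ and the deletion of bad words are taken from this line of work,
but we prove the properties that we need.

\section{Asynchronous access}

\begin{theorem}\label{thm:asyn}
Let $M\ge2$ be fixed and $T\to\infty$. Under the window constraint
\begin{equation}\label{eq:window}
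\nasyn(T,M)\lesssim\frac{\log T}{R_M}\le\frac{M^2+1}{\ln2}\log T .
\end{equation}
Under the slot constraint
\begin{equation}\label{eq:slot}
\nslot(T,M)\lesssim
\min\left\{\frac2{R_M},\ \frac{27M^2}{16\ln2}+\frac{27M}4\right\}\log T .
\end{equation}
\end{theorem}

The table compares the rounded coefficients of $\log T$. For $M=2,3,4$ we used
$(p,u)=(0.26,0.16)$, $(0.2,0.15)$ and $(0.16,0.13)$.
\begin{center}
\begin{tabular}{l|cccc}
 & $M=2$ & $M=3$ & $M=4$ & $M\to\infty$\\ \hline
earlier bound (\ref{eq:old}) & 17.0 & 30.1 & 47.1 & $1.884M^2$\\
window constraint (\ref{eq:window}) & 5.5 & 12.8 & 22.9 & $1.443M^2$\\
slot constraint (\ref{eq:slot}) & 11.0 & 25.6 & 45.8 & $2.435M^2$
\end{tabular}
\end{center}

All our codes use the sliding window decoder with memory from \cite{Gyori}.
For increasing $s$, it declares $(i,s)$ if the output covers $c_i+s$ and no
$(i,s')$ with $s-n<s'<s$ has been declared.

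A \emph{pattern} for a tagged user $i$ is an admissible schedule whose starts
lie in $(-n,n)$, and in which $i$ has no start in $(-n,0]$. Patterns have three
simple properties.
\begin{enumerate}
\item[(P1)] There are at most $2M$ transmissions, since each is active in slot
$0$ or in slot $n-1$. Hence $[0,n)$ splits into at most $2M+1$ intervals on
which the set of active transmissions is constant.
\item[(P2)] The tagged user has at most one transmission, and its start is
positive.
\item[(P3)] No bit of a code word is sent twice within $[0,n)$. Indeed, a user
has at most two starts, and if they are $s$ and $s'\ge s+n$, then the first
uses only positions $\ge-s$ and the second only positions $<n-s'\le-s$.
\end{enumerate}

In each construction we shall single out certain words as \emph{regular}. Call
user $i$ \emph{bad} if $c_i$ is not regular, or if it is covered by the output
of a pattern for $i$ that uses only regular words.

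\begin{lemma}\label{lem:delete}
Consider the window constraint, the slot constraint or staggered access. If in
a random code with $2T$ words each user is bad with probability at most $1/2$,
then there is a code of the same length with $T$ words on which the decoder
makes no error.
\end{lemma}

\begin{proof}
Some realization has $T$ users who are not bad; keep only these. Their words
are nonempty, since the empty schedule is a pattern. So if the decoder errs on
an admissible schedule, there is a first start $s$ at which it errs. All
earlier decisions are right, hence every true transmission with start $s$ is
declared. The error is therefore a false declaration $(i,s)$, and $i$ has no
true start in $(s-n,s]$. The transmissions meeting $[s,s+n)$, translated by
$-s$, form a pattern for $i$ that covers $c_i$. This is a contradiction.
\end{proof}

We use the bounded differences inequality \cite{McD}. If $Z$ is a function of
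at most $n$ independent variables, each of which can change it by at most $b$,
then
\begin{equation}\label{eq:conc}
\PR{|Z-\mathbf{E}Z|>n^{2/3}}\le2\exp(-2n^{1/3}/b^2).
\end{equation}
For constant $b$, any $n^{O(1)}$ such functions are thus all within $n^{2/3}$
of their means with probability tending to 1. In the proofs, implied constants
may depend on the fixed parameters, but not on the pattern.

For $x\in\{0,1\}$ and $y\in\{0,1\}^k$ of weight $|y|$, put $\theta=(1-u)^k$ and
\[
\Lambda(x,y)=I_{\{x\le|y|\}}\,(1-\theta)^{-x}
\left(\frac up\right)^{|y|}\left(\frac{1-u}{1-p}\right)^{k-|y|}.
\]

\begin{lemma}\label{lem:kernel}
Let $X,Y_1,\dots,Y_k$ be independent Bernoulli$(p)$ variables.
\begin{enumerate}
\item[(a)] $\EXP{\Lambda(X,Y)}=1$.
\item[(b)] If $k\ge2$, then $A_k(p,\cdot)$ has a maximizer $u\in(0,1)$, and for
this $u$ we have $\EXP{\Lambda(X,Y)\mid Y_1}=1$.
\item[(c)] If $x_t\le|y_t|$ for all $t\in U$,
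$\sum_{t\in U}x_t=p|U|+O(n^{2/3})$ and
$\sum_{t\in U}|y_t|=kp|U|+O(n^{2/3})$, then
\[
\prod_{t\in U}\Lambda(x_t,y_t)=2^{|U|A_k(p,u)+O(n^{2/3})}.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Define a second law as follows: $X$ is Bernoulli$(p)$, and the $Y_j$ are
independent Bernoulli$(u)$, conditioned not to be all 0 when $X=1$. Its density
with respect to the original law is $\Lambda$, which gives (a).

For $k\ge2$ we have $A_k(p,u)\to-\infty$ as $u\to0$ or $u\to1$. So there is a
maximizer, and the equation $\partial A_k/\partial u=0$ reads
\[
p=(1-p)u+\frac{pu}{1-\theta}.
\]
The right side is the probability of $Y_1=1$ under the second law. Thus $Y_1$
has the same distribution under both laws, which is (b). Part (c) follows by
taking logarithms.
\end{proof}

Part (b) implies that the overlap of a word with its own shift does not reduce
the exponent. It replaces the matrix computation of \cite{Gyori}.

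\begin{lemma}\label{lem:cover}
Let $M\ge2$, and let all code bits be independent Bernoulli$(p)$. Call a word
$c$ regular if $\bigl||c\cap I|-p|I|\bigr|\le n^{2/3}$ for every interval
$I\subseteq[0,n)$. Put $A=\max_uA_M(p,u)$. For every pattern for $i$ that obeys
the slot constraint,
\[
\PR{\text{\upshape $c_i$ is covered, and $c_i$ and the words of the pattern are
regular}}\le2^{-nA+O(n^{2/3})}.
\]
\end{lemma}

\begin{proof}
Draw $M$ auxiliary words with the same distribution, independently of the code.
For $t\in[0,n)$ let $x_t$ be bit $t$ of $c_i$. Let $y_t\in\{0,1\}^M$ list the
bits sent in slot $t$, with the bit of the tagged user first if that user is
active. If only $M-j$ users are active, complete the list by bit $t$ of the
first $j$ auxiliary words.

Reveal the pairs $(x_t,y_t)$ in increasing order of $t$. If the tagged user is
active in slot $t$, then by (P2) it sends $x_{t-d}$ with $d>0$, which is already
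known. By (P2) and (P3), $x_t$ and all other entries of $y_t$ are distinct bits
that have not been revealed. Take $k=M$ and the maximizing $u$. By
Lemma~\ref{lem:kernel}(a) and (b), $\Lambda(x_t,y_t)$ has conditional mean 1
given the past, so
\[
\EXP{\prod_{t=0}^{n-1}\Lambda(x_t,y_t)}=1 .
\]

Suppose that the event in the lemma occurs and that the auxiliary words are
regular. Summing over the intervals of (P1) verifies the hypotheses of
Lemma~\ref{lem:kernel}(c), so the product is at least $2^{nA-O(n^{2/3})}$. By
Markov's inequality this has probability at most $2^{-nA+O(n^{2/3})}$. Finally,
the auxiliary words are independent of the code, and by (\ref{eq:conc}) they
are all regular with probability at least $1/2$ for large $n$.
\end{proof}

Under the slot constraint a user who finishes inside the window can be replaced
by another one. A run of 0's at the end of every word makes each such
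replacement leave a gap.

\begin{lemma}\label{lem:guard}
Let $M\ge2$ and $(1-p)^M=2^{-4/3}$. Then
\[
\nslot(T,M)\lesssim\frac{9M}{4p(1-p)}\log T .
\]
\end{lemma}

\begin{proof}
Let $n=3m/2$ with $m$ even. Each of $2T$ words consists of a \emph{core} of $m$
independent Bernoulli$(p)$ bits, followed by $m/2$ zeros. Call $c$ regular if
\[
|(c\setminus(c+d))\cap I|\ge p(1-p)|I|-n^{2/3}
\]
for all $0<d<m$ and all intervals $I\subseteq[0,m)$. By (\ref{eq:conc}) a word
is regular with probability tending to 1.

Only transmissions with starts in $(-m,m)$ can help to cover $c_i$. Consider a
pattern consisting of $\nu$ such transmissions. We may assume $\nu\ge1$, since
regular words are nonempty for large $n$. Let $M_t$ be the number of their cores
that contain slot $t$.

No slot lies in more than $M$ activity intervals. Assigning them greedily in the
order of their starts, we can split them into $M$ classes of disjoint intervals.
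Starts in the same class differ by at least $3m/2$. So a class has $j=0,1$ or 2
members, and their cores meet $[0,m)$ in at most $0$, $m$ or $m/2$ slots,
respectively. In each case this is at most $(3-j)m/2$. Hence
\[
\sum_{t=0}^{m-1}M_t\le\frac{(3M-\nu)m}2 .
\]

Condition on a regular $c_i$. Let $x=c_i\setminus(c_i+d)$ if the tagged user has
a start $d$, and $x=c_i$ otherwise. Every $t\in x$ must be covered by another
user. By (P3) these events are independent. Since $1-v\le1/(4v)$ for $v>0$, the
event at $t$ has probability at most
\[
1-(1-p)^{M_t}\le2^{-g_t},\qquad g_t=\max\left\{0,\,2-\frac{4M_t}{3M}\right\}.
\]
The function $g_t$ is constant on each of at most $2M+1$ intervals, so
regularity gives
\[
\sum_{t\in x}g_t\ge p(1-p)\sum_{t=0}^{m-1}g_t-O(n^{2/3})
\ge\nu\,\frac{2p(1-p)m}{3M}-O(n^{2/3}).
\]
Fix $\delta>0$ and take the least even $m$ with
$2p(1-p)m/(3M)\ge(1+\delta)\log T$. There are at most $(4Tm)^\nu$ patterns to
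consider for each $\nu\le2M$. Each covers $c_i$ with probability at most
$T^{-(1+\delta)\nu+o(1)}$. Apply Lemma~\ref{lem:delete} and let $\delta\to0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:asyn}]
Draw $2T$ words as in Lemma~\ref{lem:cover}, with $p$ such that $A>0$. A pattern
involves at most $N$ users, where $N=M$ under the window constraint and $N=2M$
under the slot constraint. So there are at most $T^Nn^{O(1)}$ patterns. For
$n=\lceil(1+\delta)N\log T/A\rceil$, Lemma~\ref{lem:cover} and (\ref{eq:conc})
give
\[
\PR{\text{user $i$ is bad}}\le o(1)+T^N2^{-nA+O(n^{2/3})}\to0 .
\]
Apply Lemma~\ref{lem:delete}, and let $\delta\to0$ and $A\to MR_M$. This gives
the bounds $\log T/R_M$ and $2\log T/R_M$.

To estimate $R_M$, put $a=(\ln2)/M$, $p=\e^a-1$ and $u=p/(1+p)$. Then
$(1-u)^M=1/2$ and $A_M(p,u)=-M(1-p)\log(1-p^2)$. From $p\ge a\e^{a/2}$ we get
$p^2\ge a^2(1+p)$, and so
\[
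R_M\ge\frac{(1-p)p^2}{\ln2}\ge(1-p^2)\frac{\ln2}{M^2}.
\]
The product $Mp$ decreases in $M$, so $Mp\le2(\sqrt2-1)$ and
$(M^2+1)p^2\le\frac54(Mp)^2<1$. Thus $1-p^2\ge M^2/(M^2+1)$, which completes
(\ref{eq:window}).

In Lemma~\ref{lem:guard} we have $p=1-\e^{-b}\ge b/(1+b)$ with
$b=4\ln2/(3M)$, and $1/(1-p)\le2$. Therefore
\[
\frac1{p(1-p)}=\frac1p+\frac1{1-p}\le\frac{3M}{4\ln2}+3,
\]
which completes (\ref{eq:slot}).
\end{proof}

We finish the section by showing that the argument of \cite{Gyori} does not
extend to the slot constraint at the length (\ref{eq:old}).

\begin{proposition}\label{prop:fail}
Let $M\ge3$, $p=1/(M+1)$, $\theta=(1-p)^M$ and
$C_M=-2M(M+1)/\ln(1-\theta)$. Then $C_M>\e(M+1)^2$. If $0<C<C_M$ and a code has
$T$ words of $n=\lceil C\ln T\rceil$ independent Bernoulli$(p)$ bits, then with
probability tending to 1 the decoder errs on some schedule obeying the slot
constraint.
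\end{proposition}

\begin{proof}
The ratio $C_M/(M+1)^2$ increases in $M$, and for $M=3$ it is
$1.5/\ln(64/37)>2.73>\e$.

Take $2M$ disjoint groups of $G=\lfloor(T-1)/(2M)\rfloor$ users, avoiding
user~1. Let one user from each of the first $M$ groups start at
$\lfloor n/2\rfloor-n$, and one from each remaining group at
$\lfloor n/2\rfloor$. This obeys the slot constraint. It suffices to show that
each half of $c_1$ can be covered by a choice from the corresponding $M$ groups,
for then the silent user 1 is declared at or before slot 0.

Condition on $c_1$. With probability tending to 1, a given half has
$w=(1+o(1))pn/2$ ones. The number $Z$ of covering choices then has mean
$\mu=G^M(1-\theta)^w$, and $\mu\to\infty$ because $C<C_M$. Two choices sharing
exactly $j$ users both cover a given position with probability
$1-2\theta+\theta^2(1-p)^{-j}$. As $\theta\le1/2$, this is log-convex in $j$.
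Its values at $j=0$ and $j=M$ show that it is at most $(1-\theta)^{2-j/M}$.
Choices with $j=0$ are independent, so
\[
\PR{Z=0}\le\frac{\operatorname{Var}Z}{\mu^2}
\le\sum_{j=1}^M\binom Mj\mu^{-j/M}\to0 .\qedhere
\]
\end{proof}

For large $M$ this threshold is about $3.02M^2\log T$, which is above
(\ref{eq:slot}).

\section{Staggered access}

Unrestricted asynchronous access includes the synchronous case, so it cannot
avoid (\ref{eq:synlow}). Simultaneous starts, however, are exceptional among
independent users. We now bound their number. Throughout this section the limit
$M$ is imposed only slot by slot.

\begin{theorem}\label{thm:stag}
Let $M\ge2$, $1\le K\le M$ and $L\ge1$ be fixed, and $T\to\infty$. Put
$\gamma_K=2^{13+4\sqrt{\log(16K)}}$, so that $\gamma_K=K^{o(1)}$ as $K\to\infty$.
\begin{enumerate}
\item[(a)] For every $L$,
\[
\nstag(T,M,K,L)\lesssim\frac{\e M}{R_K}\log T .
\]
\item[(b)] If $L\ge\gamma_KK^2$, then
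\[
\nstag(T,M,K,L)\lesssim\gamma_K\,MK\log T .
\]
\item[(c)] For every $L$, and whatever decoder is used,
\[
\nstag(T,M,K,L)\gtrsim\max\left\{M,\ \frac{MK}{12\log M}\right\}\log T .
\]
\end{enumerate}
In particular, $M\log T\lesssim\nstag(T,M,1,1)\lesssim\e M\log T$.
\end{theorem}

The spacing required in (b) depends neither on $M$ nor on $T$, so it is a
vanishing fraction of the code length. We have not optimized $\gamma_K$.

For (a) we confine all words to one sparse set, and discard the slots in which
a shifted copy of that set interferes. This is the protocol sequence idea of
Massey and Mathys \cite{MM}, with the same sequence for all users. It gives
length $O(MK^2\log T)$.

For (b) we need large families of sets in which members of different families
meet in few points, however they are chosen. Lines of different slopes have
this property, as in prime sequences \cite{SD}, but there are too few of them.
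We therefore iterate the choice of a line along a tree. The same mechanism makes
a minterm and a maxterm of a read-once formula meet in exactly one variable
\cite{KLNSW}.

\begin{definition}
Let $q$ be a prime and $m\in\F_q^r$. A \emph{tree of slope $m$} is a set
\[
\tau=\left\{(a_1,b_1,\dots,a_r,b_r)\in\F_q^{2r}:\
b_j=m_ja_j+f_j(a_1,\dots,a_{j-1}),\ j=1,\dots,r\right\},
\]
where $f_j:\F_q^{j-1}\to\F_q$ are arbitrary functions. In a \emph{random} tree
all values of all $f_j$ are independent and uniform.
\end{definition}

A tree has $q^r$ points. Let $\operatorname{agr}(m,m')$ be the number of indices
$j$ with $m_j=m'_j$.

\begin{lemma}\label{lem:tree}
Let $\tau,\tau'$ be trees of slopes $m,m'$, and let $z\in\F_q^{2r}$.
\begin{enumerate}
\item[(a)] $|\tau\cap(\tau'+z)|\le q^{\operatorname{agr}(m,m')}$.
\item[(b)] If $z\ne0$, there are $j$ and $\mu\in\F_q$, depending only on $z$,
such that $\tau\cap(\tau+z)=\emptyset$ unless $m_j=\mu$.
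\item[(c)] If $m=m'$, the trees are random and independent, and
$\varepsilon=1/(4rq)$, then
\[
\EXP{(1+\varepsilon)^{|\tau\cap(\tau'+z)|}}\le(1+\varepsilon)^2 .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Translation preserves the slope of a tree and acts bijectively on the tuples
$(f_1,\dots,f_r)$. So in (a) and (c) we may assume $z=0$. The common points then
correspond to the solutions of
\begin{equation}\label{eq:common}
(m_j-m'_j)a_j=(f'_j-f_j)(a_1,\dots,a_{j-1}),\qquad j=1,\dots,r .
\end{equation}
Given $a_1,\dots,a_{j-1}$, there is one choice of $a_j$ if $m_j\ne m'_j$, and
there are at most $q$ otherwise. This proves (a).

For (b), let $(\alpha,\beta)$ be the first nonzero pair of $z$, and let $j$ be
its index. Two points of $\tau$ that differ by $z$ share $a_1,\dots,a_{j-1}$,
so $\beta=m_j\alpha$. At most one value of $m_j$ satisfies this.

For (c), let $Z_r$ be the number of solutions of (\ref{eq:common}), with
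$Z_0=1$. With probability $1-1/q$ the first equation fails and $Z_r=0$.
Otherwise $a_1$ is free, and $Z_r$ is a sum of $q$ independent copies of
$Z_{r-1}$. Writing $\EXP{(1+\varepsilon)^{Z_j}}=1+\varepsilon_j$, we have
\[
\varepsilon_0=\varepsilon,\qquad
\varepsilon_j=\frac{(1+\varepsilon_{j-1})^q-1}q .
\]
If $\varepsilon_{j-1}\le2\varepsilon$, then $q\varepsilon_{j-1}\le1$. The
inequality $\e^v\le1+v+v^2$ for $0\le v\le1$ then gives
$\varepsilon_j\le\varepsilon_{j-1}+q\varepsilon_{j-1}^2
\le\varepsilon_{j-1}+\varepsilon/r$. By induction
$\varepsilon_j\le(1+j/r)\varepsilon$ for $j\le r$. Hence
$1+\varepsilon_r\le1+2\varepsilon\le(1+\varepsilon)^2$.
\end{proof}

\begin{lemma}\label{lem:treecode}
Let $K\le M$, $r\ge1$, and let $q$ be a prime with $16K\le q^r\le2^{r+4}K$. If
$L\ge(2q)^{2r}$, then
\[
\nstag(T,M,K,L)\lesssim2^9\,r\,8^rq\,MK\log T .
\]
\end{lemma}

\begin{proof}
Put $Q=q^r$, $\ell=(2q)^{2r}$ and $\sigma=Q/(2^{r+4}M)\le1$. A word consists of
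$F$ frames of length $\ell$, so $n=F\ell$.

\emph{The common template.} Put each frame index $k\in[0,F)$ into a set $J$ with
probability $\sigma$, and give it a uniform slope $m^{(k)}\in\F_q^r$, all
independently. For two independent slopes the mean of
$q^{\operatorname{agr}}$ is $(2-1/q)^r\le2^r$. By (\ref{eq:conc}) we can fix $J$
and the slopes so that, uniformly in $j$, $\mu$ and $h\ne0$,
\begin{align}
|J|&=\sigma F+o(F),\nonumber\\
\bigl|\{k\in J:\ m^{(k)}_j=\mu\}\bigr|&=\sigma F/q+o(F),\label{eq:slopes}\\
\sum_{k:\ k,\,k-h\in J}q^{\operatorname{agr}(m^{(k)},m^{(k-h)})}
&\le2^r\sigma^2F+o(F).\label{eq:far}
\end{align}

\emph{The words.} Represent $\F_q$ by $\{0,\dots,q-1\}$, and put
$\phi(v)=\sum_{j=1}^{2r}v_j(2q)^{j-1}$ for $v\in\mathbb{Z}^{2r}$. Each of $2T$
users independently draws a random tree $\tau_k$ of slope $m^{(k)}$ for every
$k\in J$, and takes the word
\[
c=\bigcup_{k\in J}\bigl(k\ell+\phi(\tau_k)\bigr).
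\]
All these words count as regular, and their weight is $w=Q|J|$.

On integer vectors $z$ with entries in $(-q,q)$ the map $\phi$ is injective, and
$|\phi(z)|<\ell/2$. So an integer $d$ has at most one representation
$d=h\ell+\phi(z)$ with $h\in\mathbb{Z}$ and such a $z$. An equality
$k\ell+\phi(v)=k'\ell+\phi(v')+d$ forces $h=k-k'$ and $z=v-v'$. Thus, for any
two words, $c\cap(c'+d)$ is empty if $d$ has no representation, and otherwise
\begin{equation}\label{eq:corr}
|c\cap(c'+d)|\le\sum_{k:\ k,\,k-h\in J}|\tau_k\cap(\tau'_{k-h}+z)|,
\end{equation}
where $z$ is reduced modulo $q$.

\emph{The interference.} Consider a pattern for $i$. A transmission with start
$d=h\ell+\phi(z)$ is of one of three kinds.
\begin{enumerate}
\item $h\ne0$. By (\ref{eq:corr}), Lemma~\ref{lem:tree}(a) and (\ref{eq:far}),
it covers at most $(1+o(1))w/(16M)$ ones of $c_i$, whichever user sends it. By
(P1) these transmissions together cover at most $(1/8+o(1))w$.
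\item $h=0$ and the sender is $i$. By (P2) there is at most one such
transmission, and $z$ is nonzero, also modulo $q$. By Lemma~\ref{lem:tree}(b)
and (\ref{eq:slopes}) it covers at most $(1/q+o(1))w\le(1/2+o(1))w$.
\item $h=0$ and the sender is not $i$. Here $|d|<\ell/2$. Since $\ell\le L$,
there are at most $K$ such transmissions.
\end{enumerate}
For large $F$ it follows that $i$ can be bad only if
$|c_i\cap(c_{i'}+d)|\ge w/(4K)$ for some $i'\ne i$ and some $d$ with $h=0$.

Fix such $i'$ and $d$. The terms of (\ref{eq:corr}) are independent, and
$2|J|=2w/Q\le w/(8K)$. By Lemma~\ref{lem:tree}(c), Markov's inequality and
$1+\varepsilon\ge2^\varepsilon$, this event has probability at most
\[
(1+\varepsilon)^{2|J|-w/(4K)}\le2^{-w/(32rqK)}.
\]
There are at most $2T\ell$ pairs $(i',d)$. Take the least $F$ with
$\sigma FQ\ge(1+\delta)\,32rqK\log T$. Since $w=(1+o(1))\sigma FQ$, the
probability that $i$ is bad tends to 0. The length is
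\[
n=4^rQ^2F=16\cdot8^rM\cdot\sigma FQ .
\]
Apply Lemma~\ref{lem:delete} and let $\delta\to0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:stag}]
(a) Put each slot of $[0,n)$ into a set $S$ independently with probability
$1/M$. For a set $D$ of at most $2M$ nonzero integers in $(-n,n)$, let
\[
U_D=S\setminus\bigcup_{d\in D}(S+d).
\]
Let $\lambda(D)$ be the largest number of intervals $[d,d+n)$, $d\in D$, that
contain a common slot of $[0,n)$. Then
$\mathbf{E}|U_D|\ge\frac nM(1-\frac1M)^{\lambda(D)}$. One slot of $S$ changes
$|U_D|$ by at most $2M+1$, there are $n^{O(1)}$ sets $D$, and
$(1-\frac1M)^{M-1}>1/\e$. By (\ref{eq:conc}), for large $n$ we can fix $S$ with
\[
|U_D|\ge\frac n{\e M}\ \text{ if }\lambda(D)\le M-1,\qquad
|U_D|\ge\frac n{2\e M}\ \text{ if }\lambda(D)\le M .
\]

Fix $p,u$ with $A=A_K(p,u)>0$. Draw $2T$ words by keeping each element of $S$
independently with probability $p$. Call $c$ regular if
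$\bigl||c\cap U_D|-p|U_D|\bigr|\le n^{2/3}$ for all $D$. By (\ref{eq:conc}) this
has probability tending to 1.

Given a pattern for $i$, let $D$ be the set of its nonzero starts. Only
transmissions with start 0 can put a 1 in $U_D$. If there are none, a regular
$c_i$ is not covered, because $\lambda(D)\le M$ and so $c_i$ meets $U_D$.
Otherwise $\lambda(D)\le M-1$, and $c_i\cap U_D$ must be covered by at most $K$
unshifted words of other users.

Fix $D$ and these users, and complete their words to $K$ words by independent
auxiliary ones. Let $x_t$ be bit $t$ of $c_i$, and let $y_t$ list bit $t$ of the
$K$ words. By Lemma~\ref{lem:kernel}(a) with $k=K$, the product of
$\Lambda(x_t,y_t)$ over $U_D$ has mean 1. As in Lemma~\ref{lem:cover},
Lemma~\ref{lem:kernel}(c) and Markov's inequality bound the probability of a
cover with all words regular by $2^{-nA/(\e M)+O(n^{2/3})}$.

The identities of the shifted users play no role, so the union bound has only
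$T^Kn^{O(1)}$ terms. Lemma~\ref{lem:delete} applies with
$n=\lceil(1+\delta)\e MK\log T/A\rceil$. Let $\delta\to0$ and $A\to KR_K$.

(b) Put $\kappa=\log(16K)$ and $r=\lceil\sqrt\kappa/2\rceil$. By Bertrand's
postulate there is a prime $q$ with $2^{\kappa/r}\le q\le2^{1+\kappa/r}$. Then
$16K\le q^r\le2^{r+4}K$ and
\[
(2q)^{2r}\le2^{4r+8}K^2\le2^{12+2\sqrt\kappa}K^2\le L .
\]
Moreover $q\le2^{1+2\sqrt\kappa}$ and $r8^r\le2^{4r-1}\le2^{3+2\sqrt\kappa}$.
Hence $2^9r8^rq\le\gamma_K$, and Lemma~\ref{lem:treecode} gives the claim.

(c) Let $M$ distinct users start at $0,L,\dots,(M-1)L$. These schedules are
admissible and must have distinct outputs, so $(T-M)^M\le2^{n+ML}$. This gives
$n\gtrsim M\log T$, which also settles the case $K=1$.

For $K\ge2$ put $m=\lceil M/2\rceil$ and $k=\lfloor K/2\rfloor$. Start from
$V_0=\emptyset$. For $j=1,\dots,m$ choose an unused user $i_j$ that maximizes
$|(c_{i_j}+jL)\setminus V_{j-1}|$, and put $V_j=V_{j-1}\cup(c_{i_j}+jL)$. Since
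$|V_m|\le n+mL$, in some step $j$ the maximum is at most $W=n/m+L$. For every
user $i$ unused before that step, the residual set
\[
\rho_i=(c_i+jL)\setminus V_{j-1}
\]
therefore has at most $W$ elements.

No $\rho_i$ is covered by $k$ or fewer other residual sets. Otherwise take the
first $j-1$ chosen transmissions, and let the covering users start at $jL$.
Adding $(i,jL)$ does not change the output. Both schedules are admissible,
because $k+1\le K$ and $m+k\le M$.

We finish with the own subset argument of Erd\H os, Frankl and F\"uredi
\cite{EFF}. Split $\rho_i$ into $k$ possibly empty parts of size at most
$t=\lceil W/k\rceil$. One of the parts lies in no other residual set, and so it
determines $i$. All parts are subsets of $[jL,jL+n)$. Hence
\[
T-m\le\sum_{s\le t}\binom ns\le(mk)^t\left(1+\frac1{mk}\right)^n .
\]
As $t=n/(mk)+O(1)$, we get $n\gtrsim mk\log T/\log(\e mk)$. Finally,
$mk\ge MK/6$ and $\e mk\le\e M^2/4\le M^2$.
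\end{proof}

\section{Conclusions}

For fixed $M\ge2$ and under the window constraint, asynchronous signature codes
reach the best known rate of synchronous ZFD codes. A leading constant below
$1/\ln2$ would therefore improve the synchronous bound as well. For staggered
access with $L\ge\gamma_KK^2$, the minimum length is $MK\log T$ up to a factor
$M^{o(1)}$. For bounded $K$ and any fixed $L$ it is $\Theta(M\log T)$.

Two questions remain open. Without staggering we have not closed the gap of
order $\log M$ between (\ref{eq:synlow}) and Theorem~\ref{thm:asyn}. Also, under
the slot constraint our bound is below the right side of (\ref{eq:old}) for
$M=2,3,4$, but above it for large $M$. We do not know whether that value can be
attained under the slot constraint for all $M$.

\begin{thebibliography}{99}

\bibitem{CHV} A. R. Cohen, J. A. Heller and A. J. Viterbi, ``A new coding
technique for asynchronous multiple access communication,'' \emph{IEEE Trans.
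Commun. Technol.}, vol.~19, pp.~849--855, 1971.

\bibitem{Gyori} S. Gy\H ori, ``Signature coding for OR channel with asynchronous
access,'' arXiv:cs/0508025, 2005.

\bibitem{DK} G. De Marco and D. R. Kowalski, ``Ultra-resilient superimposed
codes: near-optimal construction and applications,'' arXiv:2506.13489, 2025.

\bibitem{FK} L. Farkas and T. K\'oi, ``Error exponents for asynchronous multiple
access channels. Controlled asynchronism may outperform synchronism,''
arXiv:1907.05139, 2019.

\bibitem{FLNP} A. Fengler, A. Lancho, K. Narayanan and Y. Polyanskiy, ``On the
advantages of asynchrony in the unsourced MAC,'' arXiv:2305.06985, 2023.

\bibitem{KS} W. H. Kautz and R. C. Singleton, ``Nonrandom binary superimposed
codes,'' \emph{IEEE Trans. Inform. Theory}, vol.~10, pp.~363--377, 1964.

\bibitem{DR} A. G. D'yachkov and V. V. Rykov, ``Bounds on the length of
disjunctive codes,'' \emph{Problemy Peredachi Informatsii}, vol.~18, no.~3,
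pp.~7--13, 1982.

\bibitem{Rus} M. Ruszink\'o, ``On the upper bound of the size of the
$r$-cover-free families,'' \emph{J. Combin. Theory Ser. A}, vol.~66,
pp.~302--310, 1994.

\bibitem{Fur} Z. F\"uredi, ``On $r$-cover-free families,'' \emph{J. Combin.
Theory Ser. A}, vol.~73, pp.~172--173, 1996.

\bibitem{DRR} A. G. D'yachkov, V. V. Rykov and A. M. Rashad, ``Superimposed
distance codes,'' \emph{Problems of Control and Information Theory}, vol.~18,
pp.~237--250, 1989.

\bibitem{DVPS} A. G. D'yachkov, I. V. Vorobyev, N. A. Polyanskii and V. Yu.
Shchukin, ``Bounds on the rate of disjunctive codes,'' \emph{Problems of
Information Transmission}, vol.~50, pp.~27--56, 2014.

\bibitem{McD} C. McDiarmid, ``On the method of bounded differences,'' in
\emph{Surveys in Combinatorics}, Cambridge University Press, 1989, pp.~148--188.

\bibitem{MM} J. L. Massey and P. Mathys, ``The collision channel without
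feedback,'' \emph{IEEE Trans. Inform. Theory}, vol.~31, pp.~192--204, 1985.

\bibitem{SD} A. A. Shaar and P. A. Davies, ``Prime sequences: quasi-optimal
sequences for OR channel code division multiplexing,'' \emph{Electronics
Letters}, vol.~19, pp.~888--890, 1983.

\bibitem{KLNSW} M. Karchmer, N. Linial, I. Newman, M. Saks and A. Wigderson,
``Combinatorial characterization of read-once formulae,'' \emph{Discrete
Math.}, vol.~114, pp.~275--282, 1993.

\bibitem{EFF} P. Erd\H os, P. Frankl and Z. F\"uredi, ``Families of finite sets
in which no set is covered by the union of $r$ others,'' \emph{Israel J. Math.},
vol.~51, pp.~79--89, 1985.

\end{thebibliography}

\end{document}
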